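\documentclass{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\rel}{\mathbb{R}}
\newcommand{\rat}{\mathbb{Q}}
\newcommand{\circl}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\ldim}{ldim}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Ima}{Im}

\title{A Short Proof for Model Checking Markov Chains as Distribution Transformers in Low Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A rational stochastic matrix $M$ and a rational initial distribution $\mu$ generate the distributions $\mu, M\mu, M^2\mu, \dots$, and one may ask whether their visits to given semialgebraic sets satisfy an $\omega$-regular property. Aghamov \emph{et al.}\ showed that this is decidable if every set has intrinsic dimension at most $1$ or lies in a linear subspace of dimension at most $4$, and also if $M$ has at most three eigenvalues with $0<|\lambda|<1$, counted with multiplicity. Their proof combines a chain of three reductions with a general theorem on linear dynamical systems. We give a short proof that reduces in one step and does not need that theorem. The reduced system tends to the origin, so either its eigenvalues are real or it projects onto a spiral. A brief case distinction then leads to three classical results: Baker's bound on linear forms in logarithms, the solution of the Skolem problem at order $4$, and Sem\"enov's theorem on almost-periodic words.
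\end{abstract}

\section{Introduction}
A Markov chain can be read in two ways. It defines a probability measure on paths, and most of probabilistic verification computes the measure of the paths that meet a specification \cite[Chapter 10]{BK}. It also defines a deterministic process, which sends today's distribution on states to tomorrow's. A question such as whether the probability of a fault exceeds one percent on two consecutive days belongs to the second reading. Agrawal \emph{et al.}\ \cite{AAGT} showed how to answer such questions approximately. Exact answers lead into the number theory of linear dynamical systems.

A \emph{linear dynamical system} (LDS) is a pair of a vector $v\in\rat^k$ and a matrix $A\in\rat^{k\times k}$. Given a finite family $\mathcal T=(T_i)_{i\in J}$ of semialgebraic \emph{targets} in $\rel^k$, its \emph{characteristic word} $\alpha\in(2^J)^\omega$ has the letters $\alpha(n)=\{i: A^nv\in T_i\}$. An instance $(v,A,\mathcal T,\mathcal L)$ of the \emph{model-checking problem} adds an $\omega$-regular language $\mathcal L$, and the question is whether $\alpha\in\mathcal L$. For a \emph{Markov chain}, the vector is a distribution $\mu$ and the matrix $M$ is \emph{stochastic}, meaning that its columns are distributions.

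What can be decided depends on the size of the targets. We write $\dim T$ for the \emph{intrinsic dimension} of $T$, that is, its dimension as a semialgebraic set. We write $\ldim T$ for its \emph{linear dimension}, the dimension of its linear span. Karimov \emph{et al.}\ \cite{loops} proved that model checking an arbitrary LDS is decidable if each target has $\dim T\le1$ or $\ldim T\le3$. Aghamov \emph{et al.}\ \cite{source} showed that for Markov chains the bound $3$ can be raised to $4$. They remove the eigenvalue $0$, the roots of unity and the eigenvalue $1$ in three successive reductions, tracking generalised eigenvectors through each, and then apply the theorem of \cite{loops}.

\subsection*{Our contributions}
We give a new proof of the main theorem of \cite{source}. It replaces the three reductions by one, and the appeal to \cite{loops} by a short direct argument.

\begin{definition}
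The \emph{dynamical dimension} of a stochastic matrix \cite{source} is the total algebraic multiplicity of its eigenvalues $\lambda$ with $0<|\lambda|<1$. We call a square matrix \emph{admissible} if all its eigenvalues satisfy $0<|\lambda|<1$, the real ones are positive, and no quotient of two distinct eigenvalues is a root of unity.
\end{definition}

Admissible matrices are invertible, so the following contains \cite[Theorem 1]{source}.

\begin{theorem}[Reduction]\label{reduction}
From an instance $(\mu,M,\mathcal T,\mathcal L)$ for a Markov chain of dynamical dimension $k$, one can compute an LDS instance $(v,A,\mathcal T',\mathcal L')$ with the same answer, such that
\begin{itemize}
\item[(A)] $A$ is an admissible $k\times k$ matrix, and
\item[(B)] for each non-empty $T'$ in $\mathcal T'$ there is $T$ in $\mathcal T$ with $\dim T'\le\dim T$ and $\ldim T'\le\ldim T-1$.
\end{itemize}
\end{theorem}

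\begin{theorem}[Admissible systems]\label{admissible}
Model checking is decidable for the LDS instances $(v,A,\mathcal T,\mathcal L)$ in which $A$ is admissible and each target $T$ has $\dim T\le1$ or $\ldim T\le3$.
\end{theorem}

Theorem~\ref{admissible} is a special case of the result of \cite{loops}, and a reader content to cite that result, as \cite{source} does, needs only Lemma~\ref{stochastic} and Sec.~\ref{sec:reduction}. We prove it because admissibility makes it easy. If all eigenvalues are real, the characteristic word is eventually constant, whatever the targets. Otherwise the orbit projects onto a logarithmic spiral, and Baker's theorem shows that it eventually avoids any given algebraic curve. This settles one-dimensional targets without examining multiplicative relations between eigenvalues.

\begin{definition}[\cite{source}]
A semialgebraic set $T$ is \emph{Markov-low-dimensional} if $\dim T\le1$ or $\ldim T\le4$.
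\end{definition}

\begin{theorem}[Main theorem, {\cite[Theorem 3]{source}}]\label{main}
Model checking is decidable for the Markov chain instances $(\mu,M,\mathcal T,\mathcal L)$ in which
\begin{itemize}
\item[(a)] every target is Markov-low-dimensional, or
\item[(b)] $M$ has dynamical dimension at most $3$.
\end{itemize}
\end{theorem}

Several of the ideas come from earlier work. Convergence to a limit cycle is the basis of \cite{AAGT}, and subtracting the limit to lower the linear dimension is the idea of \cite{source}. Reading signs off a rotation by means of Baker's theorem, and handing the resulting word to Sem\"enov's theorem, is the method developed in \cite{semiorbit,LTL,AKKOW,loops,thesis}. Reachability of three-dimensional subspaces was decided by Chonev \emph{et al.}\ \cite{COW}, and Bacik and Varonka \cite{BV} note that it follows from the Skolem problem at order $4$ by eliminating roots, as it does here. We contribute the one-step reduction and the case distinction, which uses the decay of the orbit to bypass the general theory.

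Sec.~\ref{sec:background} states the results we rely on, Sec.~\ref{sec:proofs} contains the proofs of the three theorems, and Sec.~\ref{sec:discussion} comments on them.

\section{Mathematical background}\label{sec:background}
We write $\one$ for the all-ones vector, $\|\cdot\|$ for the $\ell_1$-norm, and $\circl$ for the unit circle in $\mathbb C$, which we identify with $\rel^2$. All computations with algebraic numbers are exact.

\subsection{Automata over infinite words}
An $\omega$-regular language is given by a B\"uchi automaton or, equivalently and effectively, by a deterministic Muller automaton. An infinite word $\alpha$ is \emph{effectively almost-periodic} if we have a program that computes its letters and a program that, given a finite word $u$, returns a number $R$ with the following property: either $u$ does not occur in $\alpha$ at any position $n\ge R$, or $u$ occurs in every factor of $\alpha$ of length $R$. A computable word that is constant from a known position onwards is an example.

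\begin{theorem}[Sem\"enov \cite{Semenov,MSU}; see {\cite[Theorem 3.1]{toric}}]\label{semenov}
Given an effectively almost-periodic word and a deterministic Muller automaton, one can decide whether the automaton accepts the word.
\end{theorem}

\subsection{Semialgebraic sets}
A set is \emph{semialgebraic} if it is defined by a Boolean combination of polynomial inequalities with integer coefficients. We use the following textbook facts \cite{BPR}.

By quantifier elimination, every set that is first-order definable over $\rel$ with real algebraic parameters is effectively semialgebraic. One can decide whether it is empty and, if it is not, compute a point of it with algebraic coordinates. Repeatedly picking a point outside the span of the previous ones yields an algebraic basis of its linear span.

Intrinsic dimension does not increase when we pass to a subset or to an affine image, and injective affine maps preserve it. If $S\subseteq\rel^2$ has $\dim S\le1$, then we can compute a non-zero polynomial vanishing on $S$. Indeed, the product of the non-zero polynomials in a description of $S$ will do, since a point of $S$ where none of them vanishes would be an interior point.

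\subsection{Linear recurrence sequences}
A sequence that satisfies a linear recurrence with characteristic polynomial $\chi$, where $\chi(0)\ne0$, has the closed form $\sum_\lambda f_\lambda(n)\lambda^n$. Here $\lambda$ ranges over the roots of $\chi$, and $f_\lambda$ is a polynomial of degree less than the multiplicity of $\lambda$. The closed form is computable when the data are algebraic. We need two results from number theory.

\begin{theorem}[Mignotte, Shorey, Tijdeman \cite{MST}; Vereshchagin \cite{Ver}]\label{skolem}
Let $(u_n)$ be a sequence of real algebraic numbers, not all zero, given by a linear recurrence of order $4$ with real algebraic coefficients. Suppose that the characteristic roots are non-zero and that no quotient of two distinct ones is a root of unity. Then one can compute $n_0$ such that $u_n\ne0$ for all $n\ge n_0$.
\end{theorem}
See \cite{Bacik} for a recent account. The second result is a standard special case of the lower bound for linear forms in logarithms.

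\begin{theorem}[Baker \cite{Baker}; see also \cite{Matveev}]\label{baker}
Given non-zero algebraic numbers $\gamma,\zeta$, one can compute $C$ such that $|\gamma^n-\zeta|>n^{-C}$ for all $n\ge2$ with $\gamma^n\ne\zeta$.
\end{theorem}

By a \emph{trigonometric polynomial} we mean a function $\circl\to\rel$ given by a polynomial in $\re z$ and $\Ima z$ with real algebraic coefficients. Baker's theorem has the following well-known consequence.

\begin{lemma}\label{sign}
Let $\gamma\in\circl$ be algebraic and not a root of unity. Let $R_1>\dots>R_\ell>0$ be real algebraic numbers, and let $Q_1,\dots,Q_\ell$ be trigonometric polynomials with $Q_1$ not identically zero. One can compute $n_0$ such that, for all $n\ge n_0$, the numbers $\sum_j R_j^nQ_j(\gamma^n)$ and $Q_1(\gamma^n)$ are non-zero and have the same sign.
\end{lemma}
\begin{proof}
Since $\bar z=z^{-1}$ on $\circl$, we can factor $Q_1(z)=az^e\prod_i(z-\zeta_i)$ with $e\in\mathbb Z$ and with $a,\zeta_i$ non-zero and algebraic. The equality $\gamma^n=\zeta_i$ forces $n=h(\zeta_i)/h(\gamma)$, where $h$ is the logarithmic Weil height, and $h(\gamma)>0$ because $\gamma$ is not a root of unity. Theorem~\ref{baker} therefore gives a computable $C$ with $|Q_1(\gamma^n)|>n^{-C}$ from a computable index onwards. After division by $R_1^n$, the other terms of the sum decay exponentially at a known rate, so their total falls below $n^{-C}$ from a computable index onwards.
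\qed
\end{proof}

\subsection{Stochastic matrices}
A stochastic matrix $M$ satisfies $\one^\top M=\one^\top$ and $\|Mx\|\le\|x\|$ for all $x$. In particular, $1$ is an eigenvalue. The next fact is classical, and we include the usual proof.

\begin{lemma}\label{stochastic}
The eigenvalues of a stochastic matrix $M$ have modulus at most $1$. Those of modulus $1$ are roots of unity, and their Jordan blocks have size $1$.
\end{lemma}
\begin{proof}
The powers of $M$ are bounded, which gives the claims about moduli and blocks. Let $y^\top M=\lambda y^\top$ with $|\lambda|=1$ and $\max_j|y_j|=1$. If $|y_j|=1$, then $\lambda y_j$ is both a convex combination of the entries of $y$ and an extreme point of the unit disc, so it is an entry of $y$. Thus multiplication by $\lambda$ preserves a finite non-empty subset of $\circl$, and $\lambda$ is a root of unity.
\qed
\end{proof}

\section{Proofs of the decidability results}\label{sec:proofs}

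\subsection{The reduction}\label{sec:reduction}
We prove Theorem~\ref{reduction}. Let $M$ have size $m\times m$. Consider those quotients of non-zero eigenvalues of $M$ that are roots of unity, and let $c_0$ be the least common multiple of their orders. Put
\[
c=2mc_0,\qquad N=M^c,\qquad W=\im\bigl(N(N-I)\bigr)\subseteq\rel^m .
\]
Taking $c$-th powers annihilates the nilpotent Jordan blocks of $M$, since $c\ge m$. By Lemma~\ref{stochastic}, it turns each block with $|\lambda|=1$ into $1$, since $\lambda=\lambda/1$ is among our quotients. The remaining blocks have total size $k$, and $N(N-I)$ is invertible on them. Hence $W$ has dimension $k$, the matrix $M$ maps $W$ bijectively to itself, and $\im N=\ker(N-I)\oplus W$.

The restriction of $N$ to $W$ is admissible. Its eigenvalues are the powers $\lambda^c$ of the eigenvalues of $M$ with $0<|\lambda|<1$. If $\lambda^c/\nu^c$ is a root of unity for two of them, then so is $\lambda/\nu$, whence $\lambda^{c_0}=\nu^{c_0}$ and $\lambda^c=\nu^c$. Taking $\nu=\bar\lambda$ shows that if $\lambda^c$ is real then so is $\lambda^{c_0}$, and then its even power $\lambda^c$ is positive.

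By solving a rational linear system, write $N\mu=s+w$ with $Ns=s$ and $w\in W$. For $n\ge0$ and $0\le r<c$ we get
\begin{equation}\label{split}
M^{c(n+1)+r}\mu=M^r(s+N^nw).
\end{equation}
Note that $\one^\top$ vanishes on $W$, because $\one^\top N(N-I)=0$. So $\one^\top M^rs=\one^\top s=\one^\top N\mu=1$, and in particular $M^rs\notin W$.

Let $U_i$ be the linear span of the target $T_i$. For $0\le r<c$ define
\[
T_{i,r}=
\begin{cases}
\{y\in W: M^r(s+y)\in T_i\}&\text{if }M^rs\in U_i,\\
\emptyset&\text{otherwise.}
\end{cases}
\]
In the first case, $y\mapsto M^r(s+y)$ embeds $T_{i,r}$ in $T_i$, so $\dim T_{i,r}\le\dim T_i$. Moreover, the automorphism $M^r$ of $W$ maps $T_{i,r}$ into $U_i\cap W$. This is a proper subspace of $U_i$, as it misses $M^rs$. Hence $\ldim T_{i,r}\le\ldim T_i-1$.

To justify the second case, compute a rational $\varepsilon>0$ smaller than the $\ell_1$-distance from $M^rs$ to $U_i$ for all pairs with $M^rs\notin U_i$. Since $N^nw\to0$, a search finds $n_0$ with $\|N^{n_0}w\|<\varepsilon$. As $M$ does not increase the norm, $\|M^rN^nw\|<\varepsilon$ for all $n\ge n_0$, so for these pairs the point \eqref{split} lies outside $U_i$. In both cases, therefore,
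\begin{equation}\label{equiv}
M^{c(n+1)+r}\mu\in T_i\iff N^nw\in T_{i,r}\qquad(n\ge n_0).
\end{equation}

Identify $W$ with $\rel^k$ through a rational basis, and take $A=N|_W$, $v=N^{n_0}w$ and $\mathcal T'=(T_{i,r})_{i,r}$. Properties (A) and (B) have been shown. By \eqref{equiv}, the old and new characteristic words are related by $\alpha=u\,\varphi(\alpha')$. Here $u$ is the computable prefix of $\alpha$ of length $c(n_0+1)$, and the morphism $\varphi$ sends a letter $\sigma$ to the word of length $c$ whose $r$-th letter is $\{i:(i,r)\in\sigma\}$. So we put $\mathcal L'=\{\beta: u\,\varphi(\beta)\in\mathcal L\}$. A B\"uchi automaton for $\mathcal L'$ starts in the states that one for $\mathcal L$ reaches on $u$. It simulates $\varphi(\sigma)$ on each letter $\sigma$, and records whether an accepting state was passed.
\qed

\subsection{Admissible systems}\label{sec:admissible}
We prove Theorem~\ref{admissible}. The letters of the characteristic word $\alpha$ are computable, and by Theorem~\ref{semenov} it suffices to show that $\alpha$ is effectively almost-periodic.

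Let $\chi\in\rat[X]$ be the monic polynomial of least degree with $\chi(A)v=0$. Its roots are eigenvalues of $A$. The map $f\mapsto f(A)v$ identifies $\rel[X]/(\chi)$ with the span of the orbit. We intersect the targets with this span, which raises neither of their dimensions, and work in $\rel[X]/(\chi)$ with the basis of monomials. The orbit is now $x_n=X^n\bmod\chi$, and each of its coordinates satisfies the recurrence with characteristic polynomial $\chi$. The letter $\alpha(n)$ is determined by the signs of $p(x_n)$ for the finitely many polynomials $p$ that describe the targets.

\paragraph{Case 1: $\chi$ has no non-real root.}
The roots are then positive, so each $p(x_n)$ is a finite sum of terms $an^j\rho^n$ with $a,\rho$ real algebraic and $\rho>0$. Collect like terms. Either nothing remains, or the term with the lexicographically largest pair $(\rho,j)$ outweighs the rest from a computable index onwards. Hence $\alpha$ is constant from a computable position.

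\medskip
In the other two cases, fix a non-real root $\lambda$ and put $\gamma=\lambda/|\lambda|$. Since $\gamma^2=\lambda/\bar\lambda$, admissibility implies that $\gamma$ is not a root of unity.

\paragraph{Case 2: $\chi$ has a non-real root and $\deg\chi\ge4$.}
For each target $T$ we compute a bound on the indices $n$ with $x_n\in T$. Then $\alpha$ is again constant from a computable position.

Suppose that $\dim T\le1$. Evaluation at $\lambda$ is an $\rel$-linear map $\rel[X]/(\chi)\to\mathbb C$ that sends $x_n$ to $\lambda^n$. The image of $T$ has dimension at most $1$, so we can compute a non-zero polynomial $P$ in two real variables that vanishes on it. If $P_j$ is the homogeneous part of $P$ of degree $j$, then $x_n\in T$ implies
\[
0=P(\re\lambda^n,\Ima\lambda^n)=\sum_j\bigl(|\lambda|^j\bigr)^nP_j(\re\gamma^n,\Ima\gamma^n).
\]
The bases $|\lambda|^j$ are strictly decreasing because $|\lambda|<1$, and a non-zero homogeneous polynomial does not vanish on all of $\circl$. Lemma~\ref{sign}, applied to the non-zero parts $P_j$, bounds $n$.

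Suppose instead that $\ldim T\le3$. The real polynomial $\chi$ has a monic real factor $q$ of degree $4$: multiply $(X-\lambda)(X-\bar\lambda)$ by a real quadratic factor of its cofactor. The image of $T$ in the four-dimensional space $\rel[X]/(q)$ spans a proper subspace. So we can compute a non-zero linear form $g$ on $\rel[X]/(q)$, with real algebraic coefficients, that vanishes on this image. The sequence $u_n=g(X^n\bmod q)$ satisfies the recurrence with characteristic polynomial $q$. It is not identically zero, since $1,X,X^2,X^3$ is a basis. As $x_n\in T$ implies $u_n=0$, Theorem~\ref{skolem} bounds $n$.

\paragraph{Case 3: $\chi$ has a non-real root and $\deg\chi\le3$.}
The roots are $\lambda$, $\bar\lambda$ and possibly one $\rho>0$, all simple. Each coordinate of $x_n$ has the form $|\lambda|^n\re(a\gamma^n)+b\rho^n$ with $a$ algebraic and $b$ real algebraic, the second term being absent if $\deg\chi=2$. Substitute this in $p$ and group the terms with equal bases. Either $p(x_n)=0$ for all $n$, or $p(x_n)$ is a sum as in Lemma~\ref{sign}.

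We can thus compute $n_0$ and finitely many trigonometric polynomials such that, for $n\ge n_0$, none of them vanishes at $\gamma^n$ and their signs there determine $\alpha(n)$. For a letter $\sigma$, let $O_\sigma\subseteq\circl$ be the open semialgebraic set where none of them vanishes and their signs give $\sigma$. A finite word $u$ then occurs at a position $n\ge n_0$ exactly when $\gamma^n$ lies in the open set
\[
O=\bigcap_{0\le j<|u|}\gamma^{-j}O_{u(j)}.
\]
If $O$ is empty, return $R=n_0$. Otherwise the sets $\gamma^{-j}O$ with $j\ge0$ cover $\circl$, because the powers of $\gamma$ are dense. By compactness, those with $j<K$ cover $\circl$ for some $K$, and we find one by testing $K=1,2,\dots$ in turn. For every $n\ge n_0$, the word $u$ occurs at one of the positions $n,\dots,n+K-1$, so we return $R=n_0+K+|u|$. Hence $\alpha$ is effectively almost-periodic.
\qed

\subsection{The main theorem}
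To prove Theorem~\ref{main}, apply Theorem~\ref{reduction}. Under hypothesis (a), property (B) shows that each new target has intrinsic dimension at most $1$ or linear dimension at most $3$. Under hypothesis (b), property (A) places all new targets in $\rel^k$ with $k\le3$. In either case Theorem~\ref{admissible} decides the new instance.
\qed

\section{Discussion}\label{sec:discussion}
Stochasticity helps twice in this proof. Conservation of mass keeps the limit cycle outside $W$, which is why the linear dimension drops; this is the effect found in \cite{source}. Convergence makes the reduced orbit decay, which is why one-dimensional targets need only Lemma~\ref{sign}. For an arbitrary LDS an eigenvalue on the unit circle produces no spiral, so our argument does not reprove the full theorem of \cite{loops}.

The case distinction also shows where each ingredient matters. The hypotheses on the targets are used only in Case~2, and Sem\"enov's theorem is needed only in Case~3. Theorem~\ref{skolem} is used only for targets of small linear dimension. Some result of its kind must enter any proof: the construction behind \cite[Theorem 4]{source} turns each rational instance of the Skolem problem at order $4$ into a reachability question covered by Theorem~\ref{main}(a).

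Finally, Aghamov \emph{et al.}\ show that relaxing their dimension bounds would require solving the Skolem problem at order $5$. Recent preprints announce the decidability of the Skolem problem in every order \cite{skolem26,Baccetti}. We have not used them, and we make no claim that the bounds in Theorem~\ref{main} are optimal.

\end{document}
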